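\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dv}{\operatorname{div}_{\mu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Second Law for Stochastic GAN Training in Functional Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linearized analysis in functional space predicts that a gradient penalty makes GAN training exponentially stable, so that gradient noise should cause only bounded fluctuations. We study the nonlinear stochastic dynamics of the Wasserstein GAN and prove the opposite. Take any smooth positive target on a torus of dimension at least two, any sufficiently large spectral discriminator, any penalty $\gamma>0$ and any noise level $\sigma>0$. Then the KL divergence of the generated distribution from the target grows linearly in time almost surely, even if training starts at the Nash equilibrium. A fixed share of the generated mass is squeezed into an exponentially small set. The proof classifies the states in which training produces no entropy: they consist of exactly $N=2\gamma/\sigma^2$ atoms of equal mass. The same number is the critical number of modes of a collapsed generator. It depends neither on the data nor on the size of the discriminator.
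\end{abstract}

\section{Introduction}
The convergence theory of Generative Adversarial Networks (GANs) \citep{goodfellow} is largely a theory of their equilibria. Suitably regularized descent-ascent is locally convergent \citep{nagarajan,mescheder}, and stochastic versions converge locally when the step sizes decay \citep{heusel}. With an optimal discriminator and no noise, there are global results as well \citep{huang}. \citet{khrulkov} linearized the dynamics in functional space and found that its spectrum is determined by the weighted Laplacian of the target. The speed of local convergence can therefore be predicted from the Poincar\'e constant of the data.

Practical training uses noisy gradients and a constant step size, and it often does not stay near the target. Models collapse after a long stable phase \citep{brock}, produce near-duplicate samples \citep{arora18}, and merge latent codes despite a gradient penalty \citep{lin}. Existing theory explains parts of this. Approximate equilibria with small support exist \citep{arora17}, although this does not show that training finds them. Noise can make a convergent method diverge on a bilinear game \citep{chavdarova}. It can also attract SGD to a degenerate subnetwork once the parameters are close to it \citep{chen}. None of these results decides the long-time behavior of a regularized GAN that starts at the correct, linearly stable equilibrium.

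We answer this question in the model of \citet{khrulkov}, with no linearization and no small-noise limit. Our key idea is to compare training with its time reversal. If the KL divergence grows sublinearly, then the limiting dynamics must be reversible. Reversibility forces an integration by parts formula for the law of the generated distribution, and this formula has only atomic solutions.

The closest mathematical results show that random flows contract volume unless they preserve a measure \citep{baxendale,ruelle}; see also \citet{bedrossian}, who relate Lyapunov exponents to Fisher information. In those works the flow does not react to the measure it transports. A discriminator does react, and we will see that its feedback can reverse the sign of the effect. Our contributions are:
\begin{itemize}
\item We prove that the KL divergence grows linearly almost surely, from every initialization and at every noise level (Theorem~\ref{thm:main}). In dimension one we exclude a discrete set of noise levels, where we prove divergence on average. Without noise the KL divergence stays bounded.
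\item We classify the reversible states (Theorem~\ref{thm:rigid}). They exist only if $N=2\gamma/\sigma^2$ is an integer, and the generator then consists of $N$ independent samples of the target.
\item We show that $N$ is an exact threshold. If a generator has $n$ equal modes and $N$ is not an integer, volume around the modes expands on average for $n<N$ and contracts for $n>N$ (Theorem~\ref{thm:modes}).
\end{itemize}

\section{Stochastic descent-ascent in the functional space}
Let $M=\R^d/\mathbb Z^d$, and let the target be a probability measure $d\mu=\rho\,dx$ with smooth $\rho>0$. We write $\nu(\varphi)=\int\varphi\,d\nu$, $\dv V=\rho^{-1}\nabla\cdot(\rho V)$ and $\Delta_\mu=\dv\nabla$. The generator $G$ is an arbitrary measurable map from a latent space to $M$, and $\nu$ is the law of $G(z)$. The discriminator $u$ minimizes, and $G$ maximizes, the penalized Wasserstein objective
\begin{equation*}
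f(u,G)=\nu(u)-\mu(u)+\frac{\gamma}{2}\,\mu(|\nabla u|^2),\qquad\gamma>0.
\end{equation*}
This is the case $\alpha=0$, $\beta=1$ of \citet{khrulkov}.

Let $w_1,w_2,\dots$ be the non-constant orthonormal eigenfunctions of $-\Delta_\mu$, with eigenvalues $\xi_{\min}=\xi_1\le\xi_2\le\cdots$. We take $u=\theta\cdot w$, where $w=(w_1,\dots,w_m)$. This discretization reproduces the first $m$ modes of the linearized theory exactly. Put $\Xi=\operatorname{diag}(\xi_1,\dots,\xi_m)$, $V_k=\nabla w_k$ and $V_\theta=\sum_k\theta_kV_k$. Then
\begin{equation}\label{eq:compat}
\dv V_k=-\xi_kw_k .
\end{equation}
Simultaneous descent-ascent with a noisy discriminator gradient takes the form
\begin{equation}\label{eq:sde}
\partial_tG_t=V_{\theta_t}\circ G_t,\qquad d\theta_t=b(\theta_t,\nu_t)\,dt+\sigma\,dW_t,\qquad b(\theta,\nu)=-\nu(w)-\gamma\Xi\theta,
\end{equation}
where $W$ is a standard Brownian motion and $(\theta_0,G_0)$ is deterministic. If the term $\mu(u)$ is estimated from a batch of $B$ real samples, the gradient error has covariance $I/B$ at every state. Thus \eqref{eq:sde} with $\sigma^2=\eta/B$ is the usual diffusion model \citep{li} of training with step size $\eta$. For $\sigma>0$ we set
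\begin{equation*}
N=2\gamma/\sigma^2 .
\end{equation*}

We have $G_t=\Phi_t\circ G_0$, where $\Phi_t$ is the flow of $V_{\theta_t}$. For a diffeomorphism $g$, let $J_g=(\rho\circ g/\rho)\,|\det Dg|$, so that $\mu(gA)=\int_AJ_g\,d\mu$. Write $J_t=J_{\Phi_t}$ and $H_t=\mathrm{KL}(\nu_t\,\|\,\mu)$. Liouville's formula and a change of variables give
\begin{equation}\label{eq:liouville}
\partial_t\log J_t=(\dv V_{\theta_t})\circ\Phi_t,\qquad H_t=H_0-\nu_0(\log J_t).
\end{equation}
If $H_0<\infty$, it follows that $\dot H_t=-\kappa(\theta_t,\nu_t)$, where
\begin{equation*}
\kappa(\theta,\nu)=\nu(\dv V_\theta)=-\nu(w)\cdot\Xi\theta .
\end{equation*}
We start with an energy identity. A functional of the same form is known for chemorepulsion systems \citep{cieslak}.

\begin{theorem}\label{thm:energy}
Let $H_0<\infty$ and $\mathcal E_t=H_t+\frac12\theta_t\cdot\Xi\theta_t$. Then
\begin{equation*}
d\mathcal E_t=\Big(\frac{\sigma^2}{2}\tr\Xi-\gamma|\Xi\theta_t|^2\Big)dt+\sigma\,\Xi\theta_t\cdot dW_t .
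\end{equation*}
In particular, for $\sigma=0$ we have $H_t\le\mathcal E_0$ for all $t$.
\end{theorem}
\begin{proof}
By It\^o's formula, the drift of $\frac12\theta\cdot\Xi\theta$ is $\kappa-\gamma|\Xi\theta|^2+\frac{\sigma^2}{2}\tr\Xi$. The first term cancels with $\dot H_t$.
\end{proof}

\paragraph{What does the linear theory predict?}
Near the equilibrium, the vector $a=\nu(w)$ satisfies $\dot a=\Xi\theta$ to first order. The linearized system for $(a,\theta)$ is exponentially stable. Its stationary density is proportional to $\exp(-\frac N2(|a|^2+\theta\cdot\Xi\theta))$. One would therefore expect the mean KL divergence to settle near $m/(2N)$.

\paragraph{Technical assumptions.}
From now on $\sigma>0$. To show that the main result survives small errors in the model, we allow \emph{$\eps$-perturbations} of \eqref{eq:sde}. In these, $V_\theta$ is replaced by a field $\tilde V_\theta$ that is smooth in $(\theta,x)$, and the drift is replaced by a non-anticipating functional $\tilde b_t$ of the path of $\theta$, with
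\begin{equation*}
\|\tilde V_\theta-V_\theta\|_{C^2}\le\eps(1+|\theta|),\qquad|\tilde b_t-b(\theta_t,\nu_t)|\le\eps(1+|\theta_t|).
\end{equation*}
We always assume $\eps\le\min(1,\gamma\xi_{\min}/4)$. Formula \eqref{eq:liouville} then holds with $\tilde V$ in place of $V$. Constants $C$ do not depend on the perturbation or on the initialization.

The drift has linear growth. By Girsanov's theorem \citep[Sections 3.5 and 5.3]{karatzas}, the law of $\theta$ on $[0,t]$ is unique and has a density $L_t$ with respect to the law $\mathbb W$ of $\theta_0+\sigma W$. Along a solution,
\begin{equation}\label{eq:girsanov}
\log L_t=\frac1{2\sigma^2}\int_0^t|\tilde b_s|^2ds+\frac1\sigma\int_0^t\tilde b_s\cdot dW_s .
\end{equation}

\begin{lemma}\label{lem:moments}
Almost surely, $\limsup_t\frac1t\int_0^t|\theta_s|^4ds\le C$, and $|\theta_t|^2=o(t)$ along the integers. Any stochastic integral against $W$ whose integrand is bounded by a polynomial in $|\theta_s|$ is almost surely $o(t)$.
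\end{lemma}
\begin{proof}
We have $\theta\cdot\tilde b\le C-\frac12\gamma\xi_{\min}|\theta|^2$. It\^o's formula and Gr\"onwall's inequality give $\sup_t\E|\theta_t|^p<\infty$ for every $p$. The claim on $|\theta_t|^2$ follows from the Borel--Cantelli lemma. The stochastic integrals have second moment $O(t)$, so they are $o(t)$ by Doob's inequality on dyadic intervals. Finally, $d|\theta|^4\le(C-\gamma\xi_{\min}|\theta|^4)dt+4\sigma|\theta|^2\theta\cdot dW$, and integrating this gives the first claim.
\end{proof}

Consequently $\sup_x|\log J_t|\le Ct$ for large $t$, and $\sup_x|\log J_t-\log J_{\lfloor t\rfloor}|=O(t^{1/4})$. Growth rates can therefore be computed along integer times.

\section{Time reversal of the training dynamics}
\paragraph{States.}
We will follow single samples and also pairs of samples. Let $\widehat M$ be the set of pairs $x\ne y$ in $M$, compactified by recording the direction in which the points collide. Near the diagonal we use the coordinates $(x,r,\omega)$, where $y=x+r\omega$ and $|\omega|=1$, and we add the boundary $\{r=0\}=M\times S^{d-1}$.

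Diffeomorphisms of $M$ act smoothly on $\widehat M$. A smooth field $V$ induces the smooth field
\begin{equation*}
\dot x=V(x),\quad\dot r=r\,\omega\cdot A,\quad\dot\omega=A-(\omega\cdot A)\omega,\qquad A=\int_0^1DV(x+sr\omega)\,\omega\,ds .
\end{equation*}
The induced field is tangent to the boundary and bounded by $C\|V\|_{C^1}$.

Let $K$ be either $M$ or $\widehat M$. A \emph{state} is a probability measure $\zeta$ on $K$, and $\nu$ denotes the law of its first point $x$. The space $\mathcal P(K)$ of states is compact in the weak topology. For a tuple $\mathbf x=(x_1,\dots,x_n)$ of distinct points, we put
\begin{equation*}
\zeta^{\mathbf x}=\sum_ip_i\delta_{x_i}\quad(K=M),\qquad
\zeta^{\mathbf x}=\frac1{n(n-1)}\sum_{i\ne j}\delta_{(x_i,x_j)}\quad(K=\widehat M,\ n\ge2),
\end{equation*}
where $p$ is a fixed probability vector. In both cases $\zeta^{g\mathbf x}=g_*\zeta^{\mathbf x}$.

\paragraph{Test functions.}
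A \emph{polynomial} $F(\zeta)$ is a polynomial in finitely many integrals $\zeta(\varphi)$ with $\varphi\in C^\infty(K)$. If $g_s$ is the flow of $V$, we write $\partial_VF(\zeta)=\frac d{ds}F(g_{s*}\zeta)|_{s=0}$. This is again a polynomial. It is linear in $V$ and bounded by $C_F\|V\|_{C^1}$.

A \emph{test function} $U(\theta,\zeta)$ has degree at most two in $\theta$, with polynomials in $\zeta$ as coefficients. We define
\begin{align*}
\mathcal LU&=\partial_{V_\theta}U+b\cdot\nabla_\theta U+\tfrac{\sigma^2}2\Delta_\theta U,\\
\sigma^2\,\mathcal RU&=\partial_{V_\theta}U-\tfrac{\sigma^2}2\Delta_\theta U-\tfrac12|\nabla_\theta U|^2-\tfrac12|b|^2 .
\end{align*}
Both expressions have degree at most three in $\theta$, and they are related by
\begin{equation}\label{eq:RL}
\sigma^2\,\mathcal RU=\mathcal LU-\tfrac12|b+\nabla_\theta U|^2-\sigma^2\Delta_\theta U .
\end{equation}
The operator $\mathcal L$ generates \eqref{eq:sde}. The quantity $\mathcal RU$ appears when we compare training with a process that runs backward with drift $\nabla_\theta U$. Such comparisons are the basis of fluctuation theorems \citep{lebowitz}. Our backward process sees only $n$ samples, while the forward process may depend on the whole generator.

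\begin{theorem}\label{thm:reverse}
Fix $n$ and a test function $U$, and let
\begin{equation*}
\Lambda_t(\mathbf x)=\sum_{i=1}^n\log J_t(x_i)+\int_0^t\mathcal RU(\theta_s,\zeta^{\Phi_s\mathbf x})\,ds .
\end{equation*}
The following statements hold as $t\to\infty$ along the integers.
\begin{itemize}
\item[(i)] For any $\eps$-perturbation and any initialization, almost surely
\begin{equation*}
\limsup\frac1t\log\int e^{\Lambda_t}\,d\mu^{\otimes n}\le C_U\,\eps,
\end{equation*}
where $C_U$ does not depend on $n$.
\item[(ii)] Let $K=M$, and start \eqref{eq:sde} from $\nu_0=\zeta^{\mathbf x}$. For almost every $\mathbf x$, almost surely $\limsup\Lambda_t(\mathbf x)/t\le0$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $t>1$ and a tuple $\mathbf y$ of distinct points. Given a path $\theta$, move the points by $\tilde V_{\theta_s}$ so that their position $\mathbf X_s$ satisfies $\mathbf X_t=\mathbf y$. Put $U_s=U(\theta_s,\zeta^{\mathbf X_s})$, and define $Z(\mathbf y)$ by
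\begin{equation*}
\sigma^2\log Z(\mathbf y)=U_1-U_t+\int_1^t\Big(\partial_{\tilde V_{\theta_s}}U-\tfrac{\sigma^2}2\Delta_\theta U-\tfrac12|\nabla_\theta U|^2\Big)ds .
\end{equation*}

Let $\mathbb W'$ be the law on paths over $[1,t]$ under which $\hat\theta_r=\theta_{t-r}$ is a Brownian motion of variance $\sigma^2$, started from the standard Gaussian density $\phi$. The process $\mathbf X_{t-r}$ is adapted to $\hat\theta$. It\^o's formula in reversed time gives
\begin{equation*}
\log Z(\mathbf y)=\frac1{\sigma^2}\int_0^{t-1}\nabla_\theta U\cdot d\hat\theta_r-\frac1{2\sigma^2}\int_0^{t-1}|\nabla_\theta U|^2dr .
\end{equation*}
Thus $Z(\mathbf y)$ is a stochastic exponential, and its mean under $\mathbb W'$ is at most one.

Let $\phi_1$ be the density of $\theta_1$ under $\mathbb W$. By symmetry of the heat kernel, $d\mathbb W'/d\mathbb W=\phi(\theta_t)/\phi_1(\theta_1)$ on paths over $[1,t]$. We integrate over $\mathbf y\sim\mu^{\otimes n}$, substitute $\mathbf y=\Phi_t\mathbf x$ for each fixed path, and pass from $\mathbb W$ to the law of training. This gives
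\begin{equation*}
\int\E\big[Q_t(\mathbf x)\big]\,d\mu^{\otimes n}(\mathbf x)\le1,\qquad
Q_t(\mathbf x)=\frac{\phi(\theta_t)}{\phi_1(\theta_1)}\,\frac{Z(\Phi_t\mathbf x)}{L_t}\prod_iJ_t(x_i).
\end{equation*}
The last step is valid also when the law of training, and with it $L_t$, depends on $\mathbf x$.

Now apply Markov's inequality and the Borel--Cantelli lemma. In case (i), $\int Q_t\,d\mu^{\otimes n}\le t^2$ for all large integers $t$. In case (ii), $Q_t(\mathbf x)\le t^2$ for all large integers $t$, for almost every $\mathbf x$. By \eqref{eq:girsanov} and Lemma~\ref{lem:moments},
\begin{equation*}
|\log Q_t(\mathbf x)-\Lambda_t(\mathbf x)|\le C_U\,\eps\int_0^t(1+|\theta_s|^3)\,ds+o(t).
\end{equation*}
In case (i) the term $o(t)$ is uniform in $\mathbf x$. Both claims follow.
\end{proof}

\section{Reversible states}
We call a probability measure $\pi$ on $\R^m\times\mathcal P(K)$ \emph{reversible} if $\pi[|\theta|^4]<\infty$ and
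\begin{equation}\label{eq:rev}
\pi[\mathcal LU]=0,\qquad\pi[N\kappa+\mathcal RU]\le0\qquad\text{for all test functions }U .
\end{equation}
The first condition is stationarity. The second expresses the absence of entropy production. We classify these measures in three steps.

\subsection{Integration by parts}
\begin{lemma}\label{lem:ibp}
Let $\pi$ be reversible. For every polynomial $F$ and every $V\in\operatorname{span}(V_1,\dots,V_m)$,
\begin{equation}\label{eq:ibp}
\pi[\partial_VF]=-N\,\pi\big[F\,\nu(\dv V)\big].
\end{equation}
\end{lemma}
\begin{proof}
Stationarity with $U=\frac12\theta\cdot\Xi\theta$ gives $N\pi[\kappa]=N\gamma\,\pi[|\Xi\theta|^2]-\gamma\tr\Xi$. For a test function $S$, take
\begin{equation*}
U=\theta\cdot\nu(w)-\tfrac\gamma2\,\theta\cdot\Xi\theta+\sigma^2S .
\end{equation*}
Then $b+\nabla_\theta U=\sigma^2(\nabla_\theta S-N\Xi\theta)$. Using \eqref{eq:RL} and $\sigma^2N^2/2=\gamma N$, we get
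\begin{equation*}
0\ge\pi[N\kappa+\mathcal RU]=-\sigma^2\,\pi\big[\tfrac12|\nabla_\theta S|^2+\Delta_\theta S-N\Xi\theta\cdot\nabla_\theta S\big].
\end{equation*}
Replace $S$ by $sS$ and let $s\to0$ from both sides. This shows that $\pi[\Delta_\theta S-N\Xi\theta\cdot\nabla_\theta S]=0$. The choices $S=\theta_kF$ and $S=\theta_k\theta_lF$ yield
\begin{equation*}
\pi[\theta_kF]=0,\qquad\pi[\theta_k\theta_lF]=\frac{\delta_{kl}}{N\xi_k}\,\pi[F].
\end{equation*}
Finally, $\mathcal L(\theta_kF)=\sum_l\theta_k\theta_l\,\partial_{V_l}F-\nu(w_k)F-\gamma\xi_k\theta_kF$ has mean zero. Hence $\pi[\partial_{V_k}F]=N\xi_k\,\pi[F\nu(w_k)]$, which is \eqref{eq:ibp} by \eqref{eq:compat}.
\end{proof}

\subsection{Finitely many features generate all vector fields}
We next extend \eqref{eq:ibp} to all fields, using a number of features that does not depend on the noise. Density results of this kind are known for explicit families of fields \citep{agrachev}. The features of a general target are not explicit, so we use a dynamical argument. Its last step borrows the idea of renormalizing by a contraction, as in \citet{loray}. We write $g^*V=(Dg)^{-1}V\circ g$ and $g_*=(g^{-1})^*$.

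\begin{theorem}\label{thm:dense}
Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be finite-dimensional subspaces of $C^\infty(M)$ whose union is dense modulo constants. Let $\Gamma$ be the group generated by the flows of the fields in $\nabla\mathcal F_m$. There is $m_0$ such that, for $m\ge m_0$, the space
\begin{equation*}
\mathfrak g=\operatorname{span}\{g^*V:\ g\in\Gamma,\ V\in\nabla\mathcal F_m\}
\end{equation*}
is $C^1$-dense in the smooth vector fields.
\end{theorem}
\begin{proof}
We will increase $m$ finitely many times, which only enlarges $\Gamma$ and $\mathfrak g$. By compactness, for large $m$ the functions in $\mathcal F_m$ realize every gradient and Hessian at every point. In particular, the orbits of $\Gamma$ are open, so $\Gamma$ acts transitively on $M$.

Let $\mathfrak h$ be the $L^1$-closure of $\mathfrak g$, which is $\Gamma$-invariant. Let $\mathcal N$ be the set of smooth fields $\psi$ with $\int\psi\cdot Y\,dx=0$ for all $Y\in\mathfrak h$. We denote by $O_r$ the ball of radius $r$ around $0$.

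\emph{Step 1: it is enough to show that $\mathcal N=\{0\}$.}
Let $\ell$ be a $C^1$-continuous linear functional that vanishes on $\mathfrak g$. For $f\in\mathcal F_m$, let $g_f$ be the time-one flow of $\nabla f$. Put $S_\delta Y=\int\chi_\delta(f)\,g_f^*Y\,df$, where $\chi_\delta$ is a smooth approximate identity on $\mathcal F_m$ with support shrinking to $0$.

The map $(x,f)\mapsto(x,g_fx)$ is a submersion near $f=0$. Hence $S_\delta$ has a smooth integral kernel for small $\delta$, and $\ell(S_\delta Y)=\int\psi_\delta\cdot Y\,dx$ with $\psi_\delta$ smooth. Since $\mathfrak g$ is $\Gamma$-invariant, $\psi_\delta\in\mathcal N$. For smooth $Y$ we have $S_\delta Y\to Y$ in $C^1$. Thus $\mathcal N=\{0\}$ implies $\ell=0$, and the Hahn--Banach theorem gives density.

\emph{Step 2: $\mathfrak h$ contains a bounded field $Y\ne0$ that vanishes outside $O_{1/4}$.}
Choose a smooth $f_1$ with a non-degenerate local maximum at $0$, with $\nabla f_1$ pointing outward on $\partial O_{1/4}$, and with $\|\nabla^2f_1\|<\frac12$. Pick $r<\frac14$ such that $\nabla^2f_1<0$ on $\overline O_r$. Let $\chi$ be a cutoff supported in $O_{1/4}$ and equal to one near $\overline O_r$. For small $\delta$, approximate $f_1-3\delta\chi\sqrt{\delta^2+|x|^2}$ in $C^2$, modulo constants. We obtain $f\in\mathcal F_m$ with the following properties.
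\begin{itemize}
\item $\nabla^2f<0$ on $\overline O_r$, and $\nabla^2f>-I$ outside $O_r$.
\item $\nabla f$ points inward on $\partial O_r$ and outward on $\partial O_{1/4}$.
\item At the unique critical point $x_*\in O_r$, the least eigenvalue $-\lambda$ of $\nabla^2f$ satisfies $\lambda>2$.
\end{itemize}
Let $g_t$ be the flow of $\nabla f$. A trajectory that enters $O_r$ stays there and converges to $x_*$ exponentially. The basin $\Omega$ of $x_*$ lies in $O_{1/4}$. We have
\begin{equation*}
\|Dg_t(x)^{-1}\|\le\exp\Big(-\int_0^t\lambda_{\min}\big(\nabla^2f(g_sx)\big)ds\Big).
\end{equation*}
The right-hand side is at most $Ce^{\lambda t}$ everywhere, and at most $e^t$ outside $\Omega$.

Choose $V\in\nabla\mathcal F_m$ such that $V(x_*)$ is an eigenvector for $-\lambda$, and put $Y_t=e^{-\lambda t}g_t^*V$. These fields are uniformly bounded and tend to zero outside $\Omega$. Moreover,
\begin{equation*}
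\partial_tY_t=e^{-\lambda t}g_t^*\big(DV\,\nabla f-\nabla^2f\,V-\lambda V\big).
\end{equation*}
The field in brackets vanishes at $x_*$, so $|\partial_tY_t(x)|\le C|g_tx-x_*|$ on $\Omega$. Therefore $Y_t$ converges pointwise on $\Omega$ and uniformly on $O_r$. The limit $Y$ belongs to $\mathfrak h$ by bounded convergence. It is continuous on $O_r$, and $Y(x_*)=V(x_*)\ne0$.

\emph{Step 3: we may assume that $\int Y\,dx\ne0$ and that $Y$ vanishes outside $O_{1/3}$.}
Suppose that $\int Y\,dx=0$. For the flow $g_s$ of any smooth gradient $\nabla\varphi$,
\begin{equation*}
\frac d{ds}\Big|_{s=0}\int g_{s*}Y\,dx=\int(\Delta\varphi\,I+\nabla^2\varphi)\,Y\,dx .
\end{equation*}
Some Fourier coefficient of $Y$ at a frequency $k\ne0$ is non-zero, and the matrix $|k|^2I+kk^\top$ is invertible. So the right-hand side is non-zero for a sine or a cosine $\varphi$. By density, it is non-zero for some $\varphi\in\mathcal F_m$ when $m$ is large. We replace $Y$ by $g_{s*}Y$ with a small $s\ne0$.

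\emph{Step 4: shrinking $Y$ to a point.}
Take $f\in\mathcal F_m$ such that $\nabla f$ is $\delta$-close to $-x$ in $C^2(\overline O_{1/3})$. Its flow $g_t$ maps $O_{1/3}$ into itself and has a fixed point $q$ there. With $A_t=Dg_t$, on this ball we have
\begin{equation*}
|g_tx-q|\le e^{-(1-\delta)t},\qquad\|A_t\|\le e^{-(1-\delta)t},\qquad\|A_t^{-1}\|\le e^{(1+\delta)t}.
\end{equation*}
The matrix $P_t(x)=A_t(q)^{-1}A_t(x)$ satisfies
\begin{equation*}
\|\partial_tP_t\|=\big\|A_t(q)^{-1}\big(\nabla^2f(g_tx)-\nabla^2f(q)\big)A_t(x)\big\|\le C\delta e^{-(1-3\delta)t}.
\end{equation*}
Hence $P_t=I+O(\delta)$ uniformly in $t$. For small $\delta$, the vectors $y_t=\int P_tY\det P_t\,dx$ stay away from zero. For $\psi\in\mathcal N$, a change of variables gives
\begin{equation*}
0=\frac1{\det A_t(q)}\int\psi\cdot g_{t*}Y\,dx=\psi(q)\cdot A_t(q)y_t+O(e^{-2(1-\delta)t}).
\end{equation*}
The error is negligible compared with $|A_t(q)y_t|\ge e^{-(1+\delta)t}|y_t|$. So any limiting direction of $A_t(q)y_t$ is orthogonal to $\psi(q)$ for all $\psi\in\mathcal N$.

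Let $E_x=\{v:\psi(x)\cdot v=0\text{ for all }\psi\in\mathcal N\}$. We have shown that $E_q\ne\{0\}$. For $g\in\Gamma$, the map $\psi\mapsto\det Dg\,(Dg)^\top\psi\circ g$ preserves $\mathcal N$, so $Dg(x)E_x=E_{gx}$. Gradient flows that fix $q$ realize $e^S$ as their derivative at $q$ for every symmetric matrix $S$. Hence $E_q=\R^d$. By transitivity, $E_x=\R^d$ for all $x$, and $\mathcal N=\{0\}$.
\end{proof}

Eigenfunction expansions of smooth functions converge in $C^\infty$. The theorem thus applies to $\mathcal F_m=\operatorname{span}(w_1,\dots,w_m)$, and $m_0$ depends only on $\mu$.

\subsection{Classification}
The next result is a stationary relative of the theorem of \citet{konarovskyi} that the Dean--Kawasaki equation has only particle solutions. Their equation is driven by infinite-dimensional noise, and their proof uses Laplace duality. We have finitely many noise directions and argue with moments.

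We call $\zeta\in\mathcal P(\widehat M)$ a \emph{product state} if its image in $M\times M$ is $\nu\otimes\nu$. Product states form a closed set.

\begin{theorem}\label{thm:rigid}
Let $m\ge m_0$ and let $\pi$ be reversible.
\begin{itemize}
\item[(i)] $N$ is an integer, and under $\pi$ the measure $\nu$ is distributed as the empirical measure of $N$ independent samples from $\mu$.
\item[(ii)] If $d\ge2$ and $K=\widehat M$, then $\pi$ is not concentrated on product states.
\end{itemize}
\end{theorem}
\begin{proof}
We first show that \eqref{eq:ibp} holds for every smooth field. Define
\begin{equation*}
T_gF(\zeta)=F(g_*\zeta)\,e^{N\nu(\log J_g)} .
\end{equation*}
The chain rule gives $T_{gh}=T_hT_g$. Let $g_t$ be the flow of some $V\in\operatorname{span}(V_k)$, let $F$ be a polynomial, and put $F_t=T_{g_t}F$. Then $\partial_tF_t=\partial_VF_t+N\nu(\dv V)F_t$. Expanding the exponential in a uniformly convergent series shows that \eqref{eq:ibp} applies to $F_t$. Hence $\pi[F_t]$ is constant.

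Polynomials are dense in $C(\mathcal P(K))$, so $\pi[T_gF]=\pi[F]$ for all continuous $F$ and all $g\in\Gamma$. The flow of $g^*V$ is $g^{-1}g_tg$, which lies in $\Gamma$. Differentiating along it gives \eqref{eq:ibp} for $g^*V$. Both sides of \eqref{eq:ibp} are linear and $C^1$-continuous in the field, so Theorem~\ref{thm:dense} extends the formula to all smooth fields.

(i) Given $\varphi\in C^\infty(M)$, take $V=\nabla\Delta_\mu^{-1}(\varphi-\mu(\varphi))$. For $F=\nu(\varphi_1)\cdots\nu(\varphi_k)$, formula \eqref{eq:ibp} becomes
\begin{equation*}
\pi[F\,\nu(\varphi)]=\mu(\varphi)\,\pi[F]-\frac1N\,\pi[\partial_VF].
\end{equation*}
Here $\partial_VF$ is a sum of products of $k$ integrals. By induction, every moment of $\nu$ is a polynomial in $1/N$ whose coefficients depend only on $\mu$ and on the functions integrated.

When $N$ is a positive integer, the empirical measure of $N$ independent samples satisfies the same recursion, by integration by parts in $\mu^{\otimes N}$. This identifies the polynomials. Thus, for any $N$, the measures $\pi[\nu^{\otimes k}]$ are given by the usual formulas for an empirical measure:
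\begin{equation*}
\pi[\nu^{\otimes k}]=\sum_{\Pi}\frac{N(N-1)\cdots(N-|\Pi|+1)}{N^k}\,\mu_\Pi .
\end{equation*}
The sum runs over partitions $\Pi$ of $\{1,\dots,k\}$. Under $\mu_\Pi$, coordinates in the same block coincide and different blocks are independent with law $\mu$.

Evaluating on the full diagonal for $k=2$ and $k=3$, we find
\begin{equation*}
\pi\Big[\int\nu(\{x\})\,d\nu(x)\Big]=\frac1N,\qquad\pi\Big[\int\nu(\{x\})^2\,d\nu(x)\Big]=\frac1{N^2}.
\end{equation*}
Therefore $\pi\big[\int(N\nu(\{x\})-1)^2\,d\nu(x)\big]=0$. So $\nu$ consists of atoms of mass $1/N$, and $N$ is an integer. The moments determine the law of $\nu$.

(ii) Suppose that $\pi$ is concentrated on product states, and let $\bar\zeta=\int\zeta\,d\pi$. By (i), $\nu\otimes\nu$ gives mass $1/N$ to the diagonal. Hence $\bar\zeta$ gives mass $1/N$ to the boundary $M\times S^{d-1}$.

Formula \eqref{eq:ibp} with $F=\zeta(\varphi)$ and $\dv V=0$ shows that $\bar\zeta$ is invariant under all $\mu$-preserving flows. Its restriction to the boundary is then invariant as well. By \citet{moser}, some diffeomorphism sends $\mu$ to the Lebesgue measure. We obtain a non-zero finite measure on $M\times S^{d-1}$ that is invariant under all volume-preserving flows.

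For $i\ne k$, consider the shear field $h(x_k)e_i$. Its flow sends a direction $\omega$ to the direction of $\omega+t\,h'(x_k)\,\omega_ke_i$. A point with $h'(x_k)\omega_k\ne0$ is not recurrent. By the Poincar\'e recurrence theorem, $h'(x_k)\omega_k=0$ almost everywhere. Taking $h=\sin2\pi x_k$ and $h=\cos2\pi x_k$ gives $\omega_k=0$ almost everywhere. This holds for every $k$ and contradicts $|\omega|=1$.
\end{proof}

\section{Collapse}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $m\ge m_0(\mu)$, $\gamma>0$ and $\sigma>0$. Assume that $d\ge2$ or that $N$ is not an integer. There are $c,\eps>0$ such that, for \eqref{eq:sde} and each of its $\eps$-perturbations, and for every initialization with $H_0<\infty$, almost surely
\begin{equation*}
c\le\liminf_{t\to\infty}\frac{\mathrm{KL}(\nu_t\,\|\,\mu)}t\le\limsup_{t\to\infty}\frac{\mathrm{KL}(\nu_t\,\|\,\mu)}t\le C .
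\end{equation*}
In the remaining case, where $d=1$ and $N$ is an integer, solutions of \eqref{eq:sde} satisfy $\frac1t\int_0^tH_s\,ds\to\infty$ almost surely.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:liouville} and Lemma~\ref{lem:moments}.

For the lower bound, take $K=\widehat M$ and $\zeta_t=\nu_t\otimes\nu_t$. This is well defined because $\nu_t$ has no atoms. Let $\mathcal U_0$ be the countable family of test functions built from rational coefficients and a countable $C^1$-dense subset of $C^\infty(K)$. By continuity, it is enough to check \eqref{eq:rev} on $\mathcal U_0$. We work on the event of probability one where the conclusions of Lemma~\ref{lem:moments} and Theorem~\ref{thm:reverse}(i) hold for all $U\in\mathcal U_0$ and all $n\ge2$.

Consider integer times along which $H_t/t$ tends to a limit $h\ge0$. By Lemma~\ref{lem:moments}, the occupation measures $\frac1t\int_0^t\delta_{(\theta_s,\zeta_s)}ds$ converge along a subsequence to some $\pi$ with $\pi[|\theta|^4]\le C$. Integrals of continuous functions of at most cubic growth also converge. The measure $\pi$ is concentrated on product states. It\^o's formula for $U$ and formula \eqref{eq:liouville} give
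\begin{equation}\label{eq:est1}
|\pi[\mathcal LU]|\le C_U\,\eps,\qquad\pi[\kappa]\le-h+C\eps .
\end{equation}

By Jensen's inequality,
\begin{equation*}
\int\Lambda_t\,d\nu_0^{\otimes n}\le\log\int e^{\Lambda_t}d\mu^{\otimes n}+nH_0 .
\end{equation*}
For $\mathbf x\sim\nu_0^{\otimes n}$, the points of $\Phi_s\mathbf x$ are independent with law $\nu_s$. So $\zeta^{\Phi_s\mathbf x}(\varphi)$ has mean $\zeta_s(\varphi)$ and variance at most $C_\varphi/n$. It follows that
\begin{equation*}
\int\Lambda_t\,d\nu_0^{\otimes n}\ge n(H_0-H_t)+\int_0^t\mathcal RU(\theta_s,\zeta_s)\,ds-\frac{C_U}{\sqrt n}\int_0^t(1+|\theta_s|^3)\,ds .
\end{equation*}
Dividing by $t$ and applying Theorem~\ref{thm:reverse}(i), we obtain
\begin{equation}\label{eq:est2}
\pi[\mathcal RU]\le nh+C_U\big(n^{-1/2}+\eps\big)\qquad\text{for all }n\ge2,\ U\in\mathcal U_0 .
\end{equation}

Suppose that no pair $(c,\eps)$ works. Then for each large $j$ there are a $1/j$-perturbation and an initialization for which $\liminf H_t/t\le1/j$ with positive probability. Choosing one such trajectory, we get a measure $\pi_j$ that satisfies \eqref{eq:est1} and \eqref{eq:est2} with $h,\eps\le1/j$.

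The fourth moments of the $\pi_j$ are bounded, so a subsequence converges to a measure $\pi$ concentrated on product states. Letting $j\to\infty$ and then $n\to\infty$ shows that $\pi$ is reversible. This contradicts Theorem~\ref{thm:rigid}(i) if $N$ is not an integer, and Theorem~\ref{thm:rigid}(ii) if $d\ge2$.

For the last claim, let $\eps=0$ and suppose that $\int_0^{t_j}H_s\,ds\le At_j$ for some $A$ and some $t_j\to\infty$. Pick $s_j\in[t_j/2,t_j]$ with $H_{s_j}\le2A$. Along $\lfloor s_j\rfloor$ we have $h=0$, so the limit $\pi$ is reversible. Lower semicontinuity gives $\pi[\mathrm{KL}(\nu\|\mu)]\le2A$. This is impossible, since $\nu$ is atomic by Theorem~\ref{thm:rigid}(i).
\end{proof}

A large KL divergence could in principle come from a vanishing fraction of the samples. The next statement excludes this.

\begin{corollary}\label{cor:mass}
Under the assumptions of the first part of Theorem~\ref{thm:main}, there are $\delta,c'>0$ with the following property. Almost surely, for all large $t$, there is a set $S_t\subset M$ with
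\begin{equation*}
\nu_t(S_t)\ge\delta,\qquad\mu(S_t)\le e^{-c't}.
\end{equation*}
For $d=1$, the set $S_t$ can be chosen to be a single interval of length at most $e^{-c't}$.
\end{corollary}
\begin{proof}
For large $t$ we have $\nu_0(\log J_t)\le-ct/2$ and $|\log J_t|\le Ct$. Hence the set $A=\{\log J_t\le-ct/4\}$ has $\nu_0(A)\ge c/(4C)$. Take $S_t=\Phi_t(A)$.

For $d=1$ we use the standard argument with hyperbolic times. Reparametrize time by $\tau=\int_0^t(1+|\theta_s|)ds$, so that $t\le\tau\le Ct$. In the new time, the first two spatial derivatives of the velocity are bounded by $C$. Let $\ell_s(x)=\log\Phi_s'(x)$, which differs from $\log J_s(x)$ by a bounded amount. There is a constant $a>0$ such that $\ell_\tau\le-2a\tau$ on $A$.

Fix $x\in A$ and put $\Psi(s)=\max_{s\le r\le\tau}(\ell_r(x)+ar)$. Call $s$ \emph{good} for $x$ if the maximum is attained at $r=s$. The function $\Psi$ is $(C+a)$-Lipschitz and is locally constant off the good times. It decreases by at least $a\tau$ over $[0,\tau]$. So the good times have measure at least $2\beta\tau$, where $\beta=a/(2C+2a)$. By Fubini's theorem, some $s\le(1-\beta)\tau$ is good for a set of points of $\nu_0$-mass at least $\beta\nu_0(A)$.

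Cut the circle into a fixed number of arcs shorter than $a/(2C)$. At time $s$, one arc contains a fixed share of that set. Let $\Phi_s(x)$ be one of these points, and let $\lambda_r$ be the length of the transported arc at time $r\ge s$. Then $\dot\lambda_r\le(\dot\ell_r(x)+C\lambda_r)\lambda_r$. As long as $\lambda\le a/(2C)$, the fact that $s$ is good gives $\lambda_r\le\lambda_se^{-a(r-s)/2}$. The bound therefore persists up to $r=\tau$, and $\lambda_\tau\le e^{-a\beta t/2}$.
\end{proof}

We turn to generators that have already collapsed to finitely many modes. In this case $J_t(x_i)$ measures how an infinitesimal cloud of samples around the $i$-th mode spreads or shrinks.

\begin{theorem}\label{thm:modes}
Let $m\ge m_0(\mu)$, and assume that $N$ is not an integer. There is $c>0$ with the following property. For every $n$, every probability vector $p$, every $\theta_0$ and almost every $\mathbf x\in M^n$, the solution of \eqref{eq:sde} with $\nu_0=\sum_ip_i\delta_{x_i}$ satisfies
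\begin{equation*}
\liminf_{t\to\infty}\frac1t\sum_{i=1}^n(Np_i-1)\log J_t(x_i)\ge c\qquad\text{almost surely.}
\end{equation*}
In particular, for equal weights, $\prod_iJ_t(x_i)$ grows exponentially if $n<N$ and decays exponentially if $n>N$.
\end{theorem}
\begin{proof}
Take $K=M$ and $\zeta_t=\nu_t$. For almost every $\mathbf x$, Theorem~\ref{thm:reverse}(ii) holds almost surely for all $U$ in a countable family $\mathcal U_0$ as above. Let $h$ be the lower limit in the statement. Let $\pi$ be a limit of occupation measures along integer times that realize $h$. Then $\pi[\mathcal LU]=0$, and along these times
\begin{equation*}
\pi[\kappa]=\lim\frac1t\sum_ip_i\log J_t(x_i),\qquad\pi[\mathcal RU]\le-\limsup\frac1t\sum_i\log J_t(x_i).
\end{equation*}
Hence $\pi[N\kappa+\mathcal RU]\le h$. If no $c$ worked, we would obtain such measures $\pi_j$ with $h\le1/j$ and bounded fourth moments. A limit of them would be reversible, contrary to Theorem~\ref{thm:rigid}(i).
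\end{proof}

\paragraph{Discussion.}
Theorem~\ref{thm:main} applies to the start $\theta_0=0$, $\nu_0=\mu$, which is the Nash equilibrium. By Theorem~\ref{thm:energy}, the failure is caused by the noise. The results have a thermodynamic reading. The noise and the penalty act on the discriminator as a heat bath of temperature $1/N$, and the KL divergence is the energy of the generator. A mode of mass $p_i$ acts as a body of temperature $p_i$, and Theorem~\ref{thm:modes} is the corresponding Clausius inequality. A generator with a density has temperature zero, and it absorbs energy forever.

The scope of these statements has limits. They concern the diffusion model \eqref{eq:sde}, whose noise covariance is constant, and we do not prove them for discrete updates. The constants $m_0$, $c$ and $\delta$ come from compactness arguments and are not explicit. Corollary~\ref{cor:mass} shows that a fixed share of the mass collapses, and we do not know whether all of it does.

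\paragraph{Example: exactly $N$ modes.}
Let $N$ be an integer and $\nu=\frac1N\sum_{i=1}^N\delta_{x_i}$. Consider the measure $e^{-\frac N2\theta\cdot\Xi\theta}\,d\theta\,d\mu^{\otimes N}$. It is invariant for the Ornstein--Uhlenbeck part of \eqref{eq:sde}. The remaining vector field has weighted divergence
\begin{equation*}
\sum_i\dv V_\theta(x_i)+N\,\nu(w)\cdot\Xi\theta=0 .
\end{equation*}
So this measure is a stationary solution of the Fokker--Planck equation, and under it the mean expansion rate at each mode is zero. This is the state found in Theorem~\ref{thm:rigid}(i) and the borderline case of Theorem~\ref{thm:modes}. The same cancellation gives the invariant measure of the self-repelling diffusion of \citet{benaim}, where the noise acts on a single particle.

\paragraph{Which other discriminators are covered?}
Theorem~\ref{thm:main} includes all features that are sufficiently $C^3$-close to $w_1,\dots,w_m$, once they are centered and orthonormalized. An example is a smooth network that approximates the eigenfunctions and has a trainable last layer. The theorem also allows an additional term $\frac\alpha2\mu(u^2)$ in the loss when $\alpha$ is small. The admissible size of these changes depends on $\mu$, $m$, $\gamma$ and $\sigma$.

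The proofs use the eigenfunctions only through \eqref{eq:compat} and Theorem~\ref{thm:dense}. They therefore apply to arbitrary smooth features if the generator is discretized compatibly, in the spirit of the LBB condition raised by \citet{khrulkov}. Let $\mathcal D_m$ be increasing finite-dimensional spaces whose union is dense in the smooth mean-zero functions. Put $\mathcal F_m=\Delta_\mu^{-1}\mathcal D_m$, and let $\mathsf P$ be the $L_2(\mu)$ projection onto $\nabla\mathcal F_m$. Replace $\nabla u$ by $\mathsf P\nabla u$ in the generator update and in the penalty.

The operator $-\dv\mathsf P\nabla$ maps $\mathcal D_m$ to itself and is symmetric. It is positive definite, because $\mu(\nabla u\cdot\nabla\Delta_\mu^{-1}u)=-\mu(u^2)$ shows that $\mathsf P\nabla u\ne0$ for $u\ne0$. Its eigenbasis $w_k$ and the fields $V_k=\mathsf P\nabla w_k$ satisfy \eqref{eq:compat}. All our results then hold for large $m$, with the same $N$. For general features without this projection, and for general losses, the question remains open.

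\section{Effects of common practices on the collapse}
\paragraph{Regularization and batch size.}
For minibatch noise, $N=2\gamma B/\eta$. A stronger penalty or a larger batch raises the critical number of modes in proportion. By Theorem~\ref{thm:main}, no finite value of either keeps the KL divergence bounded.

\paragraph{Separate learning rates.}
Multiply the generator update by $\lambda>0$ and the update of $\theta_k$ by $\lambda_k>0$. In the variables $\theta_k/\lambda_k$, we recover \eqref{eq:compat} and \eqref{eq:sde} with fields $\lambda\lambda_kV_k$, numbers $\lambda\lambda_k\xi_k$ and penalty $\gamma/\lambda$. The results therefore hold for every ratio of learning rates and every diagonal preconditioner, with $N=2\gamma B/(\lambda\eta)$. Only the step size $\lambda\eta$ of the generator enters the threshold.

\paragraph{Data augmentation.}
Replacing $\mu$ by another smooth positive target changes the Poincar\'e constant, and with it the speed of linear convergence. It leaves $N$ unchanged. If the penalty is retuned to the value $\gamma=2/\sqrt{\xi_{\min}}$ recommended by \citet{khrulkov}, then $N=4B/(\eta\sqrt{\xi_{\min}})$. Under this rule, a better connected dataset needs a larger batch to keep the same threshold.

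\paragraph{Decaying noise.}
Theorem~\ref{thm:energy} also holds for a deterministic schedule $\sigma_t$. If $\int_0^\infty\sigma_t^2\,dt<\infty$, then $\mathcal E_t+\frac12\tr\Xi\int_t^\infty\sigma_s^2\,ds$ is a non-negative supermartingale, so $\sup_tH_t<\infty$ almost surely. In this model, a sufficiently fast decay of $\eta/B$ prevents the collapse.

\section{Conclusion}
We determined the long-time growth of the KL divergence for the penalized Wasserstein GAN in functional space with a noisy spectral discriminator. Although the equilibrium is linearly stable, in dimension at least two the divergence grows linearly at every noise level, and a fixed share of the samples concentrates on an exponentially small set. The reason is that the only reversible states have $2\gamma/\sigma^2$ atoms. Two numbers known before training thus describe different aspects of the dynamics. The Poincar\'e constant of the data controls linear convergence, and the ratio of penalty to noise gives the critical number of modes.

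\begin{thebibliography}{99}
\bibitem[Agrachev and Sarychev(2022)]{agrachev} A. Agrachev and A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. \emph{J. Dyn. Control Syst.}, 28, 2022.
\bibitem[Arora et~al.(2017)]{arora17} S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). \emph{ICML}, 2017.
\bibitem[Arora et~al.(2018)]{arora18} S. Arora, A. Risteski, and Y. Zhang. Do GANs learn the distribution? Some theory and empirics. \emph{ICLR}, 2018.
\bibitem[Baxendale(1989)]{baxendale} P. Baxendale. Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. \emph{Probab. Theory Related Fields}, 81, 1989.
\bibitem[Bedrossian et~al.(2022)]{bedrossian} J. Bedrossian, A. Blumenthal, and S. Punshon-Smith. A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. \emph{Invent. Math.}, 227, 2022.
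\bibitem[Bena\"im and Gauthier(2017)]{benaim} M. Bena\"im and C.-E. Gauthier. Self-repelling diffusions on a Riemannian manifold. \emph{Probab. Theory Related Fields}, 169, 2017.
\bibitem[Brock et~al.(2019)]{brock} A. Brock, J. Donahue, and K. Simonyan. Large scale GAN training for high fidelity natural image synthesis. \emph{ICLR}, 2019.
\bibitem[Chavdarova et~al.(2019)]{chavdarova} T. Chavdarova, G. Gidel, F. Fleuret, and S. Lacoste-Julien. Reducing noise in GAN training with variance reduced extragradient. \emph{NeurIPS}, 2019.
\bibitem[Chen et~al.(2023)]{chen} F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. \emph{NeurIPS}, 2023.
\bibitem[Cie\'slak et~al.(2008)]{cieslak} T. Cie\'slak, P. Lauren\c{c}ot, and C. Morales-Rodrigo. Global existence and convergence to steady states in a chemorepulsion system. \emph{Banach Center Publ.}, 81, 2008.
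\bibitem[Goodfellow et~al.(2014)]{goodfellow} I. Goodfellow et al. Generative adversarial nets. \emph{NeurIPS}, 2014.
\bibitem[Heusel et~al.(2017)]{heusel} M. Heusel, H. Ramsauer, T. Unterthiner, B. Nessler, and S. Hochreiter. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. \emph{NeurIPS}, 2017.
\bibitem[Huang and Zhang(2023)]{huang} Y.-J. Huang and Y. Zhang. GANs as gradient flows that converge. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem[Karatzas and Shreve(1991)]{karatzas} I. Karatzas and S. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, 2nd edition, 1991.
\bibitem[Khrulkov et~al.(2021)]{khrulkov} V. Khrulkov, A. Babenko, and I. Oseledets. Functional space analysis of local GAN convergence. \emph{ICML}, 2021.
\bibitem[Konarovskyi et~al.(2019)]{konarovskyi} V. Konarovskyi, T. Lehmann, and M.-K. von Renesse. Dean--Kawasaki dynamics: ill-posedness vs. triviality. \emph{Electron. Commun. Probab.}, 24, 2019.
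\bibitem[Lebowitz and Spohn(1999)]{lebowitz} J. Lebowitz and H. Spohn. A Gallavotti--Cohen-type symmetry in the large deviation functional for stochastic dynamics. \emph{J. Stat. Phys.}, 95, 1999.
\bibitem[Li et~al.(2017)]{li} Q. Li, C. Tai, and W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. \emph{ICML}, 2017.
\bibitem[Lin et~al.(2026)]{lin} K.-Y. Lin, Y.-C. Huang, and T. Liu. Pairing regularization for mitigating many-to-one collapse in GANs. arXiv:2604.20130, 2026.
\bibitem[Loray and Rebelo(2003)]{loray} F. Loray and J. Rebelo. Minimal, rigid foliations by curves on $\mathbb{CP}^n$. \emph{J. Eur. Math. Soc.}, 5, 2003.
\bibitem[Mescheder et~al.(2018)]{mescheder} L. Mescheder, A. Geiger, and S. Nowozin. Which training methods for GANs do actually converge? \emph{ICML}, 2018.
\bibitem[Moser(1965)]{moser} J. Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120, 1965.
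\bibitem[Nagarajan and Kolter(2017)]{nagarajan} V. Nagarajan and J. Z. Kolter. Gradient descent GAN optimization is locally stable. \emph{NeurIPS}, 2017.
\bibitem[Ruelle(1997)]{ruelle} D. Ruelle. Positivity of entropy production in the presence of a random thermostat. \emph{J. Stat. Phys.}, 86, 1997.
\end{thebibliography}

\end{document}
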